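# Three Quantifier Blocks Are Needed for Value-to-Decision Transfer in Smooth Parametric Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Cao recover the second-order Dini derivative of the efficient solution map from that of the marginal map under a value-to-decision error bound (VDB). We show that this hypothesis cannot be simplified without losing cases that it covers. By a *criterion* we mean a fixed sentence that quantifies over finitely many points and constants and tests derivatives of the data at those points. The test may be any relation definable in the real exponential field. No criterion with prefix $\exists\forall\exists$ is both implied by (VDB) and sufficient for the derivative formula in all directions. This holds already for $C^\infty$ problems with two linear objectives, four variables and two parameters that satisfy every other hypothesis of the structured theorem of Bao and Cao. The bound is sharp, since the prefix $\forall\exists\forall$ suffices. For one objective and locally polyhedral constraint sets, a single universal block suffices. No complexity conjecture is used. The examples are nonconvex and are not analytic.

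## 1. Introduction

In the parametric vector problem $\min_C\{f(p,x):x\in H(p)\}$, a decision can have an almost efficient value and still be far from every efficient decision. A derivative of the marginal map $\Phi$ therefore yields a derivative of the efficient solution map $S$ only under an extra hypothesis. One would like that hypothesis to be both general and easy to check.

Luc, Soleimani-Damaneh, and Zamani [16] recover first-order decision sensitivity from strict efficiency and injectivity. Bao and Cao [3] obtain a second-order formula from the weaker-looking estimate

$$
\operatorname{dist}(x,S(p))\ \lesssim\ \operatorname{dist}(f(p,x),\Phi(p)),
$$

which they call (VDB). They give two sufficient conditions for it and propose the search for verifiable conditions under weaker assumptions.

Without the parameter, this estimate is a form of weak sharp efficiency [5]. The scalar theory goes back to Burke and Ferris [9]. Linear and piecewise linear vector problems are treated in [10, 19], and Han [13] characterizes a related error bound for linear objectives on convex sets. For nonlinear problems, necessary conditions and sufficient conditions are available [7, 20].

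In terms of the data, (VDB) has three alternating quantifier blocks. It asks that for *every* feasible decision there *exist* a nearby decision that withstands *every* competitor. Constraint qualifications and multiplier rules are useful because they remove such alternations. We prove that with two objectives no alternation can be removed, even if (VDB) may be replaced by any weaker condition that still gives the formula.

**Our contributions are as follows.** All concern $C^\infty$ problems with locally polyhedral constraint sets that satisfy the other structured hypotheses of [3]. We call these problems *regular*.

- **(C1)** A *sharp lower bound* on the form of any replacement for (VDB) (Theorems 5.1 and 5.2). Free access to the marginal map saves exactly one block.
- **(C2)** A *separation between one and two objectives*. With one objective, a universal test on pairs of points suffices (Proposition 5.3).
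- **(C3)** Two *variants*. With three objectives, the lower bound holds for one parameter and one prescribed direction. With two objectives and a singleton fiber, (VDB) itself has no $\exists\forall$ characterization (Propositions 6.1 and 6.2).

**Theorem A (three blocks are needed).** *Consider regular problems with two linear objectives, four variables, two parameters, six inequality constraints and a two-point efficient-value fiber. No criterion of type $\exists\forall\exists$, in the sense of Definition 2.4, is implied by (VDB) and implies the second-order formula for $S$ in all directions. A criterion of type $\forall\exists\forall$ has both properties.*

The proof encodes a Boolean array in the constraints. The error bound holds if the array satisfies a certain AND–OR–AND condition, and the derivative formula fails otherwise. A simpler criterion would then give small circuits for this condition, contrary to the depth hierarchy theorem of Sipser [17] and Håstad [14].

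Section 2 introduces the notation and the class of criteria. Section 3 converts criteria into Boolean formulas, and Section 4 constructs the optimization problems. Section 5 proves the lower and upper bounds, Section 6 treats the variants, and Section 7 discusses the scope of the results.

## 2. Preliminaries

### 2.1. Basic notation

The spaces $P$, $X$ and $Y=\mathbb R^n$ are Euclidean, $C=\mathbb R^n_+$, and $[N]=\{1,\dots,N\}$. We consider

$$
H(p)=\{x\in\Omega:g(p,x)\in D\},\qquad \mathcal F(p)=f(p,H(p)),
$$

$$
\Phi(p)=\operatorname{Min}_C\mathcal F(p),\qquad S(p)=\{x\in H(p):f(p,x)\in\Phi(p)\}.
$$

Throughout, $f$ and $g$ are $C^\infty$ and $D$ is a convex polyhedron. The set $\Omega$ is closed and semialgebraic, and it coincides with a convex polyhedron near each of its points.

Fix $\bar x\in S(\bar p)$. Put $\bar y=f(\bar p,\bar x)$ and

$$
\Delta_0=\{x\in H(\bar p):f(\bar p,x)=\bar y\},\qquad \rho(p,x)=\operatorname{dist}(f(p,x),\Phi(p)).
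$$

With $T$ denoting the contingent cone, the linearized feasible set is

$$
\Lambda(p,x;\dot p)=\{u\in T(\Omega,x):\nabla g(p,x)(\dot p,u)\in T(D,g(p,x))\}.
$$

The fixed-ray Dini derivatives of $S$ are

$$
DS(\bar p,\bar x)(\dot p)=\operatorname*{Lim\,sup}_{t\downarrow0}\frac{S(\bar p+t\dot p)-\bar x}{t},
$$

$$
D^2S(\bar p,\bar x,u)(\dot p)=\operatorname*{Lim\,sup}_{t\downarrow0}\frac{S(\bar p+t\dot p)-\bar x-tu}{t^2},
$$

and similarly for $H$ and $\Phi$. Semi-derivability means that the outer limit equals the inner limit. We write $d^2f$ for the second-order Taylor coefficient of $f$.

### 2.2. Regularity and the transfer formula

**Definition 2.1 (Regular problem).** A problem is *regular* if it satisfies the following conditions. The last three are required at every $x\in\Delta_0$.

| Tag | Statement |
|---|---|
| (H) | Some convex cone $K$ with $C\setminus\{0\}\subset\operatorname{int}K$ satisfies $(\mathcal F(p)-y)\cap(-K)=\{0\}$ for all $(p,y)\in\operatorname{gph}\Phi$ near $(\bar p,\bar y)$. |
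| $(A_1)$ | The sets $\{x'\in H(p):f(p,x')\in y-C\}$ are uniformly bounded for $(p,y)$ near $(\bar p,\bar y)$. |
| $(A_4)$ | For some $\alpha$, $\operatorname{dist}(x',H(p))\le\alpha\operatorname{dist}(g(p,x'),D)$ for all $(p,x')\in P\times\Omega$ near $(\bar p,x)$. |
| $(A_5)$ | No nonzero $u\in\Lambda(\bar p,x;0)$ has $\nabla_xf(\bar p,x)u\in-C$. |
| $(A_6)$ | If $u\in\Lambda(\bar p,x;\dot p)$ and $\nabla f(\bar p,x)(\dot p,u)\in D\Phi(\bar p,\bar y)(\dot p)$, no nonzero $w\in T(\Lambda(\bar p,x;\dot p),u)$ has $\nabla_xf(\bar p,x)w\in-C$. |

These are the structured hypotheses of [3], imposed in all directions. Conditions $(A_2)$ and $(A_3)$ of that paper follow here from smoothness, polyhedrality and $(A_4)$. The polyhedral form of $(A_6)$ is explained in [3, Sect. 6.1].

**Definition 2.2 (Error bounds and transfer).** Condition **(VDB)** holds if there are neighborhoods $V$ of $\bar p$ and $W$ of $\bar x$, and $\kappa>0$, such that

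$$
\operatorname{dist}(x,S(p)\cap W)\le\kappa\rho(p,x)\qquad(p\in V,\ x\in H(p)\cap W).
$$

Condition **(EB)** is the same statement with $S(p)$ in place of $S(p)\cap W$.

Condition **(TF)** holds if, for every $\dot p$ and every $u\in DS(\bar p,\bar x)(\dot p)$, with $\bar v=\nabla f(\bar p,\bar x)(\dot p,u)$,

$$
D^2S(\bar p,\bar x,u)(\dot p)=\left\{w\in D^2H(\bar p,\bar x,u)(\dot p):
\begin{array}{l}
\nabla_xf(\bar p,\bar x)w+d^2f(\bar p,\bar x)(\dot p,u)\\
\quad\in D^2\Phi(\bar p,\bar y,\bar v)(\dot p)
\end{array}\right\}.
\tag{2.1}
$$

**Theorem 2.3 (Bao and Cao [3, Prop. 3.3, Thm. 3.10, Prop. 4.2, Thm. 5.1]).** *For a regular problem, $H$ and $\Phi$ are second-order semi-derivable in the directions occurring in (2.1), and the inclusion $\subset$ holds there. Moreover, (VDB) implies (TF).*

Their argument uses only (EB). Indeed, let $w$ belong to the right side of (2.1). Semi-derivability gives $x_t=\bar x+tu+t^2w+o(t^2)\in H(\bar p+t\dot p)$ with $\rho(\bar p+t\dot p,x_t)=o(t^2)$. Then (EB) gives an efficient point within $o(t^2)$ of $x_t$. Hence, for regular problems,

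$$
\text{(VDB)}\ \Longrightarrow\ \text{(EB)}\ \Longrightarrow\ \text{(TF)}.
\tag{2.2}
$$

### 2.3. Criteria

*Definable* means definable with real parameters in $(\mathbb R,+,\cdot,<,\exp)$. Every semialgebraic set is definable. A *definable family* is the family of sections of one definable set. The structure is o-minimal [18]. Consequently, the members of a definable family of subsets of $\mathbb R$ have uniformly finitely many boundary points [11, Ch. 3].

Let $j^r(z)$ list all derivatives of $(f,g)$ of orders $0,\dots,r$ at $z\in P\times X$. Let $\mathsf L$ be the quantifier "for all sufficiently small positive".

**Definition 2.4 (Criterion).** Fix the spaces, the sets $\Omega,D$ and the base point. A *criterion* is a sentence

$$
Q_1t_1\cdots Q_et_e\quad R\bigl(t,j^r(z_1(t)),\dots,j^r(z_k(t))\bigr),
\qquad Q_i\in\{\exists,\forall,\mathsf L\},
$$

where the $t_i$ are real variables, and the relation $R$ and the maps $z_l$ are definable. The sentence does not depend on $f$ or $g$.

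It has type $\Sigma_d$ if, after all occurrences of $\mathsf L$ are deleted, its prefix consists of $d$ alternating blocks beginning with $\exists$. Blocks may be empty. Type $\Pi_d$ begins with $\forall$.

A *$\Phi$-criterion* may also use finitely many tests $y_l(t)\in\Phi(p_l(t))$, with $p_l,y_l$ definable.

A criterion is *admissible* on a class of regular problems if, throughout that class, it is implied by (VDB) and implies (TF).

Thus an admissible criterion can replace (VDB) in Theorem 2.3 without losing any problem covered by that theorem.

Quantifiers over multipliers or directions at already sampled points can be absorbed into $R$, so they cost nothing. Rank, multiplier and second-order conditions imposed at all nearby feasible points have type $\Pi_1$. Membership in $S(p)$ is a universal statement, so the same conditions imposed at all nearby *efficient* points have type $\Pi_2$. All of these have type $\Sigma_3$, and they keep that type after a preliminary existential choice of constants or points.

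### 2.4. Prior results and the position of this paper

| Source | Setting | Kind of result |
|---|---|---|
| Burke and Ferris [9] | Scalar programs | Characterizations of weak sharpness under convexity |
| Han [13] | Linear objectives, convex feasible set | Equivalent error bounds for a merit function |
| Bianchi et al. [7], Zhu [20] | Nonlinear vector problems | Necessary conditions or sufficient conditions |
| Bao and Cao [3] | Parametric vector problems | Sufficient conditions for (VDB) |
| This paper | Regular smooth problems | Optimal quantifier type of an admissible criterion |

Computational hardness is known for other questions in polynomial optimization, such as attainment [1] and bilevel programming [8]. Those results allow the dimension to grow, and their algorithmic consequences depend on complexity conjectures. Here the dimension is fixed and the conclusion is unconditional. We know of no earlier bound of this kind for weak sharp efficiency.

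The logical method is borrowed. The passage from quantifier alternation to circuit depth goes back to Furst, Saxe, and Sipser [12]. Related reductions of real quantifiers to finite ones are used for constraint databases [6, 15]. Lemma 3.1 is a form of quantitative o-minimal cell decomposition [4]. The new ingredient is the family of optimization problems in Section 4.

## 3. From criteria to Boolean formulas

### 3.1. Restricting the real quantifiers

**Lemma 3.1 (Polynomial sample tree).** *For every definable family of subsets of $\mathbb R^e$ there is a constant $c$ with the following property. Given members $A_1,\dots,A_M$, with $M\ge2$, there is a rooted tree of height $e$ with at most $M^c$ leaves. Its nonroot nodes carry real labels, and each internal node has one marked child. For every Boolean combination $B$ of the $A_i$ and every prefix, the sentence*

$$
Q_1t_1\cdots Q_et_e\quad[t\in B]
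$$

*keeps its truth value when $\exists$ and $\forall$ range over the children of the current node and $\mathsf L$ selects the marked child.*

*Proof.* We use induction on $e$; the case $e=0$ is trivial. Write $t=(t',t_e)$. For each $i$, list in increasing order the number $0$ and the boundary points of the section of $A_i$ over $t'$. These lists have uniformly bounded length, and their entries are definable partial functions of $t'$ and the parameter of $A_i$.

Record the following information about $t'$:

- the length of each list and the position of $0$ in it;
- the order relations between entries of any two lists;
- which entries and complementary intervals of the $i$th list belong to the section of $A_i$.

This information is determined by the membership of $t'$ in $O(M^2)$ members of a fixed definable family in $\mathbb R^{e-1}$. It determines the truth of $Q_et_e\,[(t',t_e)\in B]$. The set of $t'$ for which this statement holds is therefore a Boolean combination of those $O(M^2)$ sets.

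Apply the induction hypothesis to these sets. Above each resulting leaf $t'$, attach all entries of the $M$ lists and one point from each interval complementary to their union. Mark the point in the interval immediately to the right of $0$. These $O(M)$ children decide the last quantifier for every $B$. ∎

For $d\ge1$, let $\Sigma_d^*$ consist of the sequences of Boolean functions, indexed by $N$, that have formulas of the following kind. There are $d$ alternating layers of gates with OR at the top. There are $N^{O(1)}$ leaves, and each leaf is a function of $O(1)$ input bits.

**Definition 3.2 (Local family).** For each $N\ge2$, let $\mathcal P_\omega$ be a problem indexed by a string $\omega$ of $N^{O(1)}$ bits. The spaces, $\Omega$, $D$ and the base point are common to all these problems.

The family is *local* if, for each $r$, the space $P\times X$ has a partition into $N^{O(1)}$ parts such that:

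1. the partition is independent of $\omega$;
2. on each part, $j^r$ depends on at most two specified bits of $\omega$;
3. the parts, and the graphs of the restrictions of $j^r$, belong to definable families independent of $N$.

It is *$\Phi$-local* if, in addition, the indicator function of $\operatorname{gph}\Phi$ on $P\times Y$ has the same property.

**Proposition 3.3 (Evaluation on a local family).** *The truth value of a $\Sigma_d$ criterion on a local family, viewed as a function of $\omega$, belongs to $\Sigma_d^*$. The same holds for a $\Sigma_d$ $\Phi$-criterion on a $\Phi$-local family.*

*Proof.* Choose a part for each sample point, and choose values for the bits attached to these parts. Consider the set of $t$ for which the sample points lie in the chosen parts and $R$ holds with the chosen bits. It belongs to a fixed definable family. There are $N^{O(1)}$ such sets, and for each $\omega$ the truth set of $R$ is a union of some of them.

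Lemma 3.1 gives one tree of polynomial size that works for every $\omega$. Replace $\exists$ by OR and $\forall$ by AND, and follow the marked child at each $\mathsf L$. Merge adjacent gates of the same kind. At a leaf all sample points are fixed, so the truth of $R$ depends on a bounded number of bits. ∎

### 3.2. The Boolean obstruction

We use the depth hierarchy theorem [14, 17]. For every fixed $e\ge3$, some sequence of Boolean functions has polynomial-size AND/OR formulas of depth $e$ but no polynomial-size AND/OR circuits of depth $e-1$. Gates have unbounded fan-in, and negated inputs are allowed.

Put

$$
F_N^2(\omega)=\bigwedge_{i\in[N]}\bigvee_{j\in[N]}\omega_{ij},
\qquad
F_N^3(\omega)=\bigwedge_{i\in[N]}\bigvee_{j\in[N]}\bigwedge_{k\in[N]}\omega_{ijk}.
$$

The following consequence is standard.

**Lemma 3.4 (No exchange of the top gate).** *For $d=2,3$, the sequence $(F_N^d)$ is not in $\Sigma_d^*$.*

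*Proof.* Suppose that it is. After repeating subformulas, any depth-$d$ formula with AND at the top and $M$ leaves becomes $F_M^d$ with its leaves substituted for the variables. It can therefore be rewritten with OR at the top and $M^{O(1)}$ leaves, each depending on boundedly many old leaves. Negation gives the opposite rewriting.

Take a polynomial-size formula of depth $d+3$. Rewrite its subformulas of depth $d$ so that their top gates agree with their parents, and merge these gates. This lowers the depth by one. After three such steps the depth is $d$, the size is polynomial, and each leaf depends on boundedly many inputs.

Writing the leaves in disjunctive or conjunctive normal form gives an ordinary polynomial-size circuit of depth at most $d+2$. This contradicts the hierarchy theorem with $e=d+3$. ∎

## 4. A two-branch family

The image of one branch will have a short flat bottom containing $N$ test points. The other branch cuts a notch below the $j$th test point whenever one of $N$ bits is zero. The direction of $p$ selects a row of the array. Between rows, the flat bottom and the notches shrink together to a point, which allows the row to change without destroying the error bound.

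### 4.1. Construction

Let $\gamma(t)=e^{-1/t}$ for $t>0$ and $\gamma(t)=0$ otherwise. Define

$$
\beta(t)=\frac{\gamma(1/16-t^2)}{\gamma(1/16)},
\qquad
\tau(t)=\frac{\gamma(1/4+t)}{\gamma(1/4+t)+\gamma(1/4-t)}.
$$

Both functions are smooth and definable, with values in $[0,1]$. The bump $\beta$ is positive exactly on $(-1/4,1/4)$ and equals $1$ only at $0$. The step $\tau$ equals $0$ for $t\le-1/4$ and $1$ for $t\ge1/4$.

Fix $N\ge2$ and $\omega\in\{0,1\}^{N\times N\times N}$. Put

$$
c(\theta)=1+\sum_{j=1}^{N-1}\tau(\theta-jN-\tfrac12),
$$

$$
b_i(\theta)=\sum_{j,k\in[N]}(1-\omega_{ijk})\,\beta(\theta-(j-1)N-k),
$$

$$
J_i=\{j\in[N]:\omega_{ijk}=0\text{ for some }k\}.
$$

The range of $c$ is $[1,N]$, and $0\le b_i\le1$. On the support of the bump indexed by $(j,k)$ we have $c=j$. Moreover,

$$
F_N^3(\omega)=1\iff J_i\ne[N]\text{ for every }i.
\tag{4.1}
$$

Let $p=(p_1,p_2)$, $x=(\xi,\zeta,\eta,\iota)$ and $\ell=p_1^2$. For $p_1>0$, set

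$$
\varepsilon_i=\frac{\gamma(p_1)}{10N}\,\beta(p_2/p_1-i),
\qquad
\varepsilon=\sum_{i\in[N]}\varepsilon_i,
\qquad
\theta=\frac{2N^2\eta}{p_1^2}.
$$

At most one $\varepsilon_i$ is nonzero. We abbreviate $\varepsilon c(\theta)$ to $\varepsilon c$, and $\sum_i\varepsilon_i b_i(\theta)$ to $\varepsilon b$.

Extend $\varepsilon$, $\varepsilon c$ and $\varepsilon b$ by zero to $p_1\le0$. Near $p_1=0$, each of their derivatives is locally bounded by $e^{-1/p_1}$ times a power of $1/p_1$. The extensions are therefore $C^\infty$ and flat on $p_1=0$. Since $e^s\ge s^2$ for $s\ge0$, we also have $N\varepsilon\le\ell/10$.

Take

$$
\Omega=(\mathbb R^2\times\{0\}\times\{0\})\cup(\mathbb R^3\times\{1\}),
\qquad
f(p,x)=(\zeta+5\xi,\ \zeta-5\xi).
$$

The constraints on the two branches are

$$
\begin{aligned}
\iota=0:&\quad \zeta\ge\max\{0,\ 2(\varepsilon-\xi),\ 2(\xi-N\varepsilon)\},\\
\iota=1:&\quad \zeta\ge\max\{|\xi-\varepsilon c|-\varepsilon b,\ 3|\xi|-\ell,\ |\eta|-\ell\}.
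\end{aligned}
\tag{4.2}
$$

The second line is a system $g^1\le0$ of six smooth inequalities. List each inequality of the first line twice to obtain $g^0\le0$. Put $g=(1-\iota)g^0+\iota g^1$ and $D=\mathbb R^6_-$.

This defines $\mathcal P_\omega$, with base point $\bar p=0$, $\bar x=0$. We identify objective values with pairs $(\xi,\zeta)$, so that $C=\{\zeta\ge5|\xi|\}$.

### 4.2. The efficient values

Fix $p$. If $\varepsilon_i>0$, let $J=J_i$; if $\varepsilon=0$, let $J=\emptyset$. Write $I=[\varepsilon,N\varepsilon]$ and define

$$
\chi(\xi)=\min\Bigl\{\operatorname{dist}(\xi,I),\ \min_{j\in J}\bigl(|\xi-j\varepsilon|-\varepsilon\bigr)\Bigr\},
\tag{4.3}
$$

$$
\phi_0(\xi)=2\operatorname{dist}(\xi,I),
\qquad
\phi_1(\xi)=\max\{\chi(\xi),3|\xi|-\ell\},
\qquad
\psi_p=\min\{\phi_0,\phi_1\}.
$$

A minimum over an empty set is $+\infty$.

**Lemma 4.1 (The frontier).** *We have $\mathcal F(p)=\operatorname{epi}\psi_p$ and $\Phi(p)=\operatorname{gph}\psi_p$. Condition (H) holds, and every feasible $x$ satisfies*

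$$
\rho(p,x)\ge\zeta-\psi_p(\xi).
\tag{4.4}
$$

*Proof.* The image of branch $0$ is $\operatorname{epi}\phi_0$. If $\varepsilon=0$, taking $\eta=0$ shows that the image of branch $1$ is $\operatorname{epi}\phi_1$.

Suppose that $\varepsilon_i>0$. If $b_i(\theta)>0$, then $c(\theta)\in J$. For each $j\in J$, the pair $(c,b_i)=(j,1)$ is attained. Since $c$ has range $[1,N]$,

$$
\min_\theta\bigl(|\xi-\varepsilon c(\theta)|-\varepsilon b_i(\theta)\bigr)=\chi(\xi).
$$

Every value of $(c,b_i)$ is attained with $0\le\theta\le N^2+1$. For such $\theta$ we have $0\le\eta\le5\ell/8$, so $|\eta|-\ell\le-\varepsilon\le\chi(\xi)$. The last term in (4.2) thus does not affect the minimum over $\eta$. Again the image is $\operatorname{epi}\phi_1$.

The function $\psi_p$ is $3$-Lipschitz. Points above its graph are dominated vertically. Points on its graph satisfy the separation in (H) with $K=\{\zeta\ge4|\xi|\}$. This identifies $\Phi(p)$ and proves (H).

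Finally, the distance in $Y$ from $f(p,x)$ to the efficient value with abscissa $\xi'$ is at least

$$
|\zeta-\psi_p(\xi')|+5|\xi-\xi'|\ge\zeta-\psi_p(\xi).
$$

This proves (4.4). ∎

### 4.3. Regularity and locality

**Proposition 4.2 (All other hypotheses hold).** *Every $\mathcal P_\omega$ is regular and has $\Delta_0=\{0,(0,0,0,1)\}$. The family is local. The subfamily with $\omega_{ijk}=\omega_{ij}$ for all $k$ is $\Phi$-local in the bits $\omega_{ij}$.*

*Proof.* At $p=0$, (4.2) gives $\psi_0(\xi)=2|\xi|$ and the stated fiber.

*Boundedness and metric regularity.* Feasibility gives $\zeta\ge-\ell$. The condition $f(p,x)\in y-C$ bounds $\zeta+5|\xi|$ from above. Hence $\xi$ and $\zeta$ are bounded, and (4.2) then bounds $\eta$. This proves $(A_1)$.

Increasing $\zeta$ decreases every component of $g$ at unit rate. Hence $(A_4)$ holds with $\alpha=1$.

*Recession conditions.* For every $\dot p$, the linearized sets at the two points of $\Delta_0$ are

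$$
\Lambda_0=\{\zeta\ge2|\xi|,\ \eta=\iota=0\},
\qquad
\Lambda_1=\{\zeta\ge\max(3|\xi|,|\eta|),\ \iota=0\}.
$$

Each meets $\{\zeta\le-5|\xi|\}$ only at zero, which proves $(A_5)$.

We have $\psi_p-\psi_0=O(\|p\|^2)$ uniformly in $\xi$. Thus $D\Phi(0,0)(\dot p)$ is the graph of $2|\xi|$. Over the value $0$ the only linearized direction is $u=0$, and $(A_6)$ reduces to $(A_5)$.

A value $(\xi,2|\xi|)$ with $\xi\ne0$ has no preimage in $\Lambda_1$. At its preimage in $\Lambda_0$, the tangent cone is

$$
\{w_\zeta\ge2\operatorname{sgn}(\xi)w_\xi,\ w_\eta=w_\iota=0\}.
$$

This cone also meets $\{w_\zeta\le-5|w_\xi|\}$ only at zero. Hence $(A_6)$ holds.

*Locality.* On $p_1\le0$, the derivatives of $g$ are those of a fixed polynomial. Partition $p_1>0$ according to the nearest element $i$ of $[N]$ to $p_2/p_1$ and the nearest element $(j-1)N+k$ of $[N^2]$ to $\theta$. Break ties downward.

Near each point of such a part, only one summand of $\varepsilon$ and one bump of $b_i$ can be nonzero. At most two specified summands of $c$ are nonconstant. Thus $j^r$ is given on that part by a fixed definable expression, whose parameters depend only on $N,i,j,k$ and $\omega_{ijk}$.

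For the last assertion, suppose $\varepsilon_i>0$. If $\xi/\varepsilon\in[j,j+1]$ with $1\le j<N$, only the indices $j,j+1$ can affect (4.3). If $\xi/\varepsilon\le1$, only the index $1$ can do so, and if $\xi/\varepsilon\ge N$, only the index $N$ can. When $\varepsilon=0$, no bit is involved. These regions give the required partition of $P\times Y$. ∎

### 4.4. The dichotomy

**Proposition 4.3 (Error bound or failure of transfer).**

1. *If $F_N^3(\omega)=1$, then $\mathcal P_\omega$ satisfies (VDB), with $V=P$, $W=\{\iota<1/2\}$ and $\kappa=6N$.*
2. *If $F_N^3(\omega)=0$, then $\mathcal P_\omega$ violates (TF).*

*Proof.* Since $\chi\le\phi_0$, the gap on branch $0$ is

$$
\phi_0-\psi_p=\min\{r_1,r_2\},
\qquad
r_1=\phi_0-\chi,
\qquad
r_2=(\phi_0-3|\xi|+\ell)_+.
$$

Let $Z_1,Z_2$ be the zero sets of $r_1,r_2$. By Lemma 4.1, the efficient points on this branch are exactly

$$
(\xi,\phi_0(\xi),0,0),\qquad \xi\in Z_1\cup Z_2.
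\tag{4.5}
$$

The function $\phi_0-3|\xi|+\ell$ decreases at rate at least one as $\xi$ moves away from zero. Therefore

$$
\operatorname{dist}(\xi,Z_2)\le r_2(\xi).
\tag{4.6}
$$

*Proof of 1.* We first show that

$$
\operatorname{dist}(\xi,Z_1)\le2Nr_1(\xi).
\tag{4.7}
$$

If $\varepsilon=0$, then $r_1=|\xi|$ and this is immediate. Otherwise, rescale so that $\varepsilon=1$. On $I=[1,N]$ we have $r_1(\xi)=(1-\operatorname{dist}(\xi,J))_+$. The set $Z_1$ contains $[N]\setminus J$, which is nonempty by (4.1).

Let $\xi\in[j,j+1]$ with $1\le j<N$. There are three cases.

- If neither endpoint belongs to $J$, then $\xi\in Z_1$.
- If exactly one endpoint belongs to $J$, then $r_1(\xi)$ is the distance to the other endpoint, which lies in $Z_1$.
- If both endpoints belong to $J$, then $r_1(\xi)\ge1/2$, whereas $\operatorname{dist}(\xi,Z_1)\le N$.

Thus (4.7) holds on $I$. For $\xi\notin I$, let $\hat\xi$ be its projection onto $I$. Since $\chi$ is $1$-Lipschitz,

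$$
r_1(\xi)\ge|\xi-\hat\xi|+r_1(\hat\xi).
$$

This extends (4.7) to all $\xi$.

Now let $x=(\xi,\zeta,0,0)$ be feasible. By (4.6) and (4.7), some $\xi'\in Z_1\cup Z_2$ satisfies

$$
|\xi-\xi'|\le2N(\phi_0(\xi)-\psi_p(\xi)).
$$

The point $x'=(\xi',\phi_0(\xi'),0,0)$ belongs to $S(p)\cap W$. Using (4.4), we obtain

$$
\|x-x'\|\le\zeta-\phi_0(\xi)+3|\xi-\xi'|
\le6N(\zeta-\psi_p(\xi))
\le6N\rho(p,x).
$$

*Proof of 2.* Choose $i$ with $J_i=[N]$. Take $\dot p=(1,i)$ and $p=t\dot p$ with $t>0$. Then $\ell=t^2$ and $0<\varepsilon=o(t^2)$.

Here $\chi<0$ on $I$, and $\chi\le\operatorname{dist}(\cdot,I)<\phi_0$ outside $I$. Hence $Z_1=\emptyset$. Every $\xi\in Z_2$ satisfies $|\xi|\ge t^2/3$, and $t^2\in Z_2$. By (4.5), and since branch $1$ stays at distance at least one from $\bar x$,

$$
0\in DS(0,0)(\dot p),
\qquad
0\notin D^2S(0,0,0)(\dot p).
$$

On the other hand, $(\varepsilon,0,0,0)$ is feasible and is $o(t^2)$. Thus $0\in D^2H(0,0,0)(\dot p)$. Also $|\psi_p(0)|\le2\varepsilon$, so $0\in D^2\Phi(0,0,0)(\dot p)$.

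Since $f$ is linear, $w=0$ belongs to the right side of (2.1) for $u=0$. It does not belong to the left side. ∎

## 5. The optimal form of a transfer criterion

### 5.1. Two objectives

Let $\mathcal K$ be the class of regular problems that have the spaces, sets, objective and base point of Section 4, and a two-point fiber. Only the smooth constraint map $g$ varies in this class.

**Theorem 5.1 (Lower bound).** *On $\mathcal K$ there is no admissible criterion of type $\Sigma_3$, and no admissible $\Phi$-criterion of type $\Sigma_2$. In particular, neither (VDB) nor (TF) is equivalent on $\mathcal K$ to a criterion of either kind.*

*Proof.* By Propositions 4.2 and 4.3, an admissible criterion holds for $\mathcal P_\omega$ exactly when $F_N^3(\omega)=1$. If it had type $\Sigma_3$, Proposition 3.3 would put $(F_N^3)$ in $\Sigma_3^*$. This contradicts Lemma 3.4.

On the subfamily $\omega_{ijk}=\omega_{ij}$, an admissible $\Phi$-criterion computes $F_N^2$. This subfamily is $\Phi$-local, so the same argument excludes type $\Sigma_2$.

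The final assertion follows from (2.2). ∎

**Theorem 5.2 (Matching upper bound).** *For any number of objectives, (EB) is expressed by a $\Pi_3$ criterion and by a $\Pi_2$ $\Phi$-criterion. Both are admissible on regular problems.*

*Proof.* Write $z'\prec_p z$ when $z'\in H(p)$ and $f(p,z)-f(p,z')\in C\setminus\{0\}$. Consider the prefix

$$
\mathsf L\delta\quad\forall p,x,z\quad\exists z',s\quad\forall s'.
$$

Whenever $\|(p,x)-(\bar p,\bar x)\|<\delta$ and $x,z\in H(p)$, require

$$
z'\prec_p z
\quad\text{or}\quad
\bigl[s\in H(p),\ \ s'\not\prec_p s,\ \ \delta\|x-s\|\le\|f(p,x)-f(p,z)\|\bigr].
$$

This says that for every efficient $z$ there is an efficient $s$ satisfying the last inequality. Taking the infimum over $z$ gives (EB).

Conversely, suppose (EB) holds with constant $\kappa$, and let $\delta<1/\kappa$ be small. For efficient $z$, choose $s=x$ if $f(p,x)=f(p,z)$. Otherwise choose a sufficiently accurate approximate projection of $x$ onto $S(p)$. For nonefficient $z$, choose $z'\prec_p z$.

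If membership in $\Phi$ can be tested, use the prefix $\mathsf L\delta\,\forall p,x,y\,\exists s,y'$. For nearby feasible $(p,x)$ and $y\in\Phi(p)$, require

$$
s\in H(p),\qquad y'=f(p,s),\qquad y'\in\Phi(p),\qquad \delta\|x-s\|\le\|f(p,x)-y\|.
$$

The same argument shows that this expresses (EB). Admissibility follows from (2.2). ∎

Theorems 5.1 and 5.2 prove Theorem A.

### 5.2. One objective

The next statement is a version of the familiar slope test for error bounds; compare [2, 9]. We include the proof to show that the obstruction requires a second objective.

**Proposition 5.3 (A universal scalar criterion).** *For a regular problem with $n=1$, (EB) is equivalent to the following condition. For all sufficiently small $\delta>0$, whenever*

$$
\|(p,x)-(\bar p,\bar x)\|<\delta,\qquad x,z\in H(p),\qquad f(p,z)<f(p,x),
$$

*some $d\in\Lambda(p,x;0)$ satisfies $\nabla_xf(p,x)d<-\delta\|d\|$. This is an admissible $\Pi_1$ criterion that uses two sample points and first derivatives.*

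*Proof.* The existence of $d$ is a semialgebraic condition on $x$ and $j^1(p,x)$, so the type is as claimed.

By $(A_1)$ and compactness, the optimal value is attained for nearby feasible $(p,x)$ and is lower semicontinuous at $\bar p$. Hence $\rho(p,x)\to0$ as feasible $(p,x)$ tends to the base point.

Polyhedrality and $(A_4)$ give $T(H(p),x)=\Lambda(p,x;0)$ nearby. They also give a uniform constant $M$ such that

$$
\operatorname{dist}(s-x,\Lambda(p,x;0))\le M\|s-x\|^2
\tag{5.1}
$$

for nearby $x,s\in H(p)$. To see this, note that $x+t(s-x)\in\Omega$ for $0\le t\le1$. By convexity of $D$, its constraint residual is $O(t\|s-x\|^2)+o(t)$. Apply $(A_4)$, divide by $t$, and pass to a convergent subsequence as $t\downarrow0$.

Suppose (EB) holds and $x$ is not optimal. Let $s$ be a nearest optimal point and put $h=\|s-x\|$. Then $0<h\le\kappa\rho(p,x)$. By (5.1) and Taylor's formula, some $d\in\Lambda(p,x;0)$ satisfies

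$$
\|d\|=h+O(h^2),
\qquad
\nabla_xf(p,x)d\le-h/\kappa+O(h^2).
$$

This gives the stated condition.

Conversely, fix a $\delta$ for which the condition holds. For feasible $(p,x)$ close to the base point, minimize $f(p,\cdot)+\frac\delta2\|\cdot-x\|$ over $H(p)$. A minimizer $s$ exists by $(A_1)$, and $\|s-x\|\le2\rho(p,x)/\delta$. Thus $(p,s)$ is within $\delta$ of the base point when $(p,x)$ is sufficiently close to it.

Minimality gives $\nabla_xf(p,s)d\ge-\frac\delta2\|d\|$ for all $d\in T(H(p),s)$. The condition therefore forces $s\in S(p)$. This proves (EB), and admissibility follows from (2.2). ∎

**Remark 5.4 (The role of definability).** Some restriction on $R$ is necessary in Theorem 5.1. With arbitrary relations, one real number could encode the whole smooth map $g$, and one universal block could verify the encoding.

For purely universal tests, no restriction is needed. Suppose a test requires, for all small $\delta$ and all $k$-tuples of points, an arbitrary relation between $\delta$, those points, and the full Taylor series of $g$ there. Take $N>k$, and let $\omega$ vanish exactly at the entries $(1,j,1)$ with $j\in[N]$.

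Changing any one of these zeros to one produces a problem satisfying (VDB). Each $k$-tuple misses at least one of these $N$ changes. Hence every such test implied by (VDB) also accepts $\mathcal P_\omega$, although (TF) fails for that problem.

## 6. Two variants

### 6.1. A prescribed direction

In Section 4 the failing direction depends on $\omega$. One more objective removes this dependence.

**Proposition 6.1 (One parameter and one direction).** *There is a class of regular problems with one parameter, five variables, three linear objectives and a two-point fiber, all having $0\in DS(\bar p,\bar x)(1)$, with the following property. No $\Sigma_3$ criterion is implied by (VDB) and implies (2.1) for $(\dot p,u)=(1,0)$.*

*Proof.* Add a free decision variable $a$ to the construction of Section 4. Replace $p_1$ by $p$ and $p_2/p_1$ by $a/p^2$. Take

$$
f=(\zeta+15\xi,\ \zeta+15a,\ \zeta-15\xi-15a).
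$$

In the coordinates $(\xi,a,\zeta)$, the ordering cone contains $(0,0,1)$ and lies in $\{\zeta\ge5|\xi|+5|a|\}$. Smoothness and locality are unchanged.

For $p>0$, the derivatives of the constraints in $a$ are $O(e^{-1/p}p^{-2})$; for $p\le0$ they vanish. Thus, for small $|p|$, the frontier is $3$-Lipschitz for the norm $|\xi|+|a|$. The proof of Lemma 4.1 applies with $K=\{\zeta\ge4|\xi|+4|a|\}$. It gives (4.4) up to a constant factor.

The linearized sets are those of Proposition 4.2 with $a$ free. The ordering cone controls $a$ together with $\xi$, so the same proof gives regularity. In checking $(A_6)$, the two cases are $\xi=0$ and $\xi\ne0$.

For $p=t>0$, the point $(t^2,2t^2,0,0,0)$ is efficient. Hence $0\in DS(0,0)(1)$.

If $F_N^3(\omega)=1$, the proof of Proposition 4.3 with $a$ held fixed gives (VDB). If $J_i=[N]$, put $w=(0,0,0,0,i)$. The feasible points $(\varepsilon,0,0,0,it^2)$ have residual $O(\varepsilon)$, so $w$ belongs to the right side of (2.1).

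However, every efficient point on branch $0$ with $|a/t^2-i|<1/4$ satisfies $|\xi|\ge t^2/3$. Thus $w$ does not belong to the left side. Proposition 3.3 and Lemma 3.4 finish the proof. ∎

### 6.2. A singleton fiber

A weaker obstruction remains when there is only one branch. It concerns (VDB) itself, rather than every condition between (VDB) and (TF).

**Proposition 6.2 (One branch).** *On regular problems with two parameters, two linear objectives, $\Omega=\mathbb R^3$, nine inequality constraints and a singleton fiber, no $\Sigma_2$ criterion is equivalent to (VDB).*

*Proof.* Let $\omega\in\{0,1\}^{N\times N}$ and $x=(\xi,\zeta,\eta)$. Keep $f,\ell,\varepsilon,\theta$ from Section 4, but now put

$$
b_i(\theta)=\tfrac12\beta(\theta)+\sum_{j\in[N]}\omega_{ij}\beta(\theta-j).
$$

Define $H(p)$ by the nine smooth inequalities

$$
\zeta\ge\max\{\xi,-\xi,\varepsilon-\varepsilon b\}+\max\{0,\eta-\ell,-\eta-\ell\}.
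$$

The frontier is $\zeta=|\xi|$ if $\varepsilon=0$ or the selected row contains a one. Otherwise it is $\zeta=\max\{|\xi|,\varepsilon/2\}$. As before, (H) and (4.4) hold.

The fiber is $\{0\}$, and the linearized feasible set is $\{\zeta\ge|\xi|+|\eta|\}$. Over a frontier direction $(\xi,|\xi|)$ its only point has $\eta=0$. For $\xi\ne0$, the tangent cone there is $\{w_\zeta\ge\operatorname{sgn}(\xi)w_\xi+|w_\eta|\}$. The arguments of Proposition 4.2 now give regularity and locality.

Suppose $F_N^2(\omega)=1$ and let $x\in H(p)$. Move $\xi$ outward until $|\xi|=\zeta$, and project $\eta$ onto $[-\ell,\ell]$. The projection does not change $\varepsilon b$, which vanishes for $|\eta|\ge\ell$. The resulting point is feasible and efficient. Each move has length at most $\zeta-|\xi|\le\rho(p,x)$. Hence (VDB) holds globally with $\kappa=2$.

Suppose instead that row $i$ is zero. Fix $p=t(1,i)$ with $t>0$ arbitrarily small. For small $\eta>0$, the point

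$$
x_\eta=\bigl(0,\ \varepsilon(1-\beta(\theta)/2),\ \eta\bigr)
$$

is feasible. With $t$ fixed, $\rho(p,x_\eta)=O(\eta^2)$ as $\eta\downarrow0$.

Every efficient point with $|\xi|<\varepsilon/2$ has third coordinate zero. Therefore

$$
\operatorname{dist}(x_\eta,S(p))\ge\min\{\varepsilon/2,\eta\}.
$$

So (VDB) fails. An equivalent criterion would compute $F_N^2$, and Proposition 3.3 and Lemma 3.4 exclude type $\Sigma_2$. ∎

## 7. Conclusion

For regular smooth problems with two objectives, $\Pi_3$ is the optimal quantifier type of a criterion that covers every case of (VDB) and guarantees the second-order transfer formula. With access to the marginal map, the optimal type is $\Pi_2$. With one objective, type $\Pi_1$ suffices.

Simpler sufficient conditions for the formula remain useful, but each $\Sigma_3$ criterion among them must omit a problem covered by (VDB). The lower bounds concern fixed criteria and use nonconvex, nonanalytic data. They leave open convex and analytic problem classes, as well as tests whose number of sample points grows with the error-bound constant.
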